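\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Celis-Dennis-Tapia subproblem: Morse theory is the only restriction on the values and indices of KKT points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Song and Xia proved that the local nonglobal minimum of the trust-region subproblem ranks second among all KKT values, and conjectured an analogue for the Celis-Dennis-Tapia subproblem. We determine all lists of KKT values and Morse indices of nondegenerate instances of the latter problem. They are exactly the lists that Morse theory allows for an arbitrary smooth function on a convex body. Every allowed ordering of $N$ KKT points with bounded indices already occurs in dimension $O(\sqrt N)$, and this order is optimal. In particular, the conjecture is false: in dimension $n$, the only local nonglobal minimum can be the second largest of $\Theta(n^2)$ KKT values.
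\end{abstract}

\section{Introduction}\label{sec1}
The Celis-Dennis-Tapia subproblem (CDT) asks for the minimum of a possibly nonconvex quadratic function on the intersection of two ellipsoids. It arose in trust region methods for constrained optimization \cite{C85}. Like the trust-region subproblem (TRS), which has one ellipsoid, it is solvable in polynomial time \cite{B16}. Its KKT points are much less well understood.

For (TRS), Mart\'{\i}nez \cite{M94} showed that there is at most one local nonglobal minimizer. Wang, Song and Xia \cite{WSX} located it among the KKT points: only global minimizers lie below it. They proved the same for the $p$-regularized subproblem, and pointed out that a general polynomial obeys no such rule. They conjectured that the smallest local nonglobal minimum is still the second smallest KKT value for (CDT), and for quadratic optimization with one quartic constraint. Behind the conjecture is a broader question. Which rules on the arrangement of KKT values distinguish (CDT) from a general smooth problem?

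Several results suggest that such rules should exist. The Hessian of the Lagrangian has at most one negative eigenvalue at a global minimizer with unique multipliers \cite{Y90}, and at most two at a regular local minimizer \cite{PY97}. Chen and Yuan \cite{CY00} studied the monotonicity of KKT values in a partial order on the multipliers. Further optimality conditions are given in \cite{BO15,SLX21}.

Two earlier results point the other way and are the closest in spirit to ours. Song, Liu and Xia \cite{SLX23} found that (TRS) joined with a convex problem can have any finite number of local nonglobal minimizers. Degtyarev, Itenberg and Kharlamov \cite{DIK} showed that three real quadrics in projective $n$-space can intersect in a set with order $n^2$ components. These results give counts, but they do not determine the possible values, indices or order of stationary points.

In this paper, we answer the question completely for nondegenerate instances. For any smooth function on a convex body, Morse theory shows that the KKT points other than one global minimizer can be coupled, with a point of index $k$ below a point of index $k+1$ in each couple. We prove that (CDT) obeys no other rule. Every finite list of values and indices that has this property, and has only index $0$ at its least value, is the \emph{complete} list of KKT values and indices of some instance (Theorem \ref{thm:main}). If only the order of the values is prescribed, then $O(K\sqrt N)$ variables suffice for $N$ points of index at most $K$, and order $\sqrt N$ variables are necessary (Theorem \ref{thm:dim}). Both parts of the conjecture are therefore false. The main tool is that (CDT) can reproduce the critical points of a function that is quadratic on each sphere about the origin, with coefficients that vary freely with the radius.

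Section \ref{sec2} collects definitions and known results. Section \ref{sec3} develops the main tool. The classification is proved in Section \ref{sec4}, and the dimension bound in Section \ref{sec5}. Section \ref{sec6} contains a small example and an open question.

\section{Preliminaries}\label{sec2}
This section fixes the terminology and recalls the facts used later.

\subsection{Values and indices of KKT points}
Consider the problem
\[
{\rm (P)}\qquad \min_{x\in\R^n}\ f(x)\quad{\rm s.t.}\quad g_i(x)\le 0,\ \ i\in\mathcal I,
\]
where $\mathcal I$ is finite and possibly empty, all functions are smooth, the $g_i$ are convex, and there is a Slater point. We call (P) an instance of (CDT) if $\mathcal I=\{1,2\}$, $f$ is quadratic, and $g_1,g_2$ are strictly convex quadratic functions.

A KKT point is \emph{nondegenerate} if the gradients of the active constraints are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is nonsingular on the orthogonal complement of these gradients. The number of negative eigenvalues of this restricted Hessian is the \emph{index}. It is zero exactly at local minimizers. When $\mathcal I=\emptyset$, we identify (P) with $f$, and KKT points are critical points.

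We call (P) \emph{nondegenerate} if it has finitely many KKT points and all are nondegenerate. Its \emph{spectrum} is then the multiset of pairs (value, index) of its KKT points. If the values are distinct, the indices listed by increasing value form the \emph{index sequence}.

\begin{defn}\label{def:adm}
A finite nonempty multiset in $\R\times\{0,1,2,\dots\}$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] every element of least value has index $0$;
\item[(A2)] after one such element is removed, the others can be partitioned into couples $\{(b,k),(b',k+1)\}$ with $b<b'$.
\end{itemize}
A sequence $(k_1,\dots,k_N)$ is admissible if $\{(1,k_1),\dots,(N,k_N)\}$ is.
\end{defn}

Such a coupling of critical points is classical, see Barannikov \cite{B94}. For constrained problems it rests on the following result, which applies because Slater's condition implies the Mangasarian-Fromovitz condition.

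\begin{lem}[\cite{GJR86}, Theorem C]\label{lem:morse}
Let (P) be nondegenerate with compact feasible set $\Omega$, and put $\Omega^t=\{x\in\Omega: f(x)\le t\}$. Suppose that $a<b$ are not KKT values and that exactly one KKT point has its value in $(a,b)$. If its index is $k$, then $\Omega^b$ is homotopy equivalent to $\Omega^a$ with one $k$-cell attached.
\end{lem}

We also need a theorem of Davis on univariate polynomials.

\begin{lem}[\cite{D57}]\label{lem:davis}
Given $r\ge1$ and real numbers $t_1>t_2<t_3>\cdots>t_{2r}$, there is a real polynomial $p$ of degree $2r+1$ with critical points $z_1<\cdots<z_{2r}$ such that $p(z_i)=t_i$ for all $i$.
\end{lem}

Necessarily these critical points are nondegenerate and the leading coefficient of $p$ is positive.

With $k$ given active constraints, the KKT system of (CDT) consists of $n$ equations of bidegree $(1,1)$ and $k$ equations of bidegree $(2,0)$ in the variables and multipliers. By the multihomogeneous B\'ezout bound, it has at most $2^k\binom nk$ nonsingular solutions. This is the algebraic degree computed by Nie and Ranestad. Summing over the four active sets gives the next bound.

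\begin{lem}[cf. \cite{NR09}]\label{lem:count}
A nondegenerate instance of (CDT) in $\R^n$ has at most $2n^2+2n+1$ KKT points.
\end{lem}

\subsection{Stability of nondegenerate problems}
The following fact is standard.

\begin{lem}\label{lem:stab}
Let $({\rm P}_0)$ be nondegenerate, and let $({\rm P}_\nu)$, $\nu\ge1$, be problems of the form (P). Suppose that one compact set contains a Slater point of $({\rm P}_0)$ and the KKT points of all these problems, and that the functions of $({\rm P}_\nu)$ converge to those of $({\rm P}_0)$ in $C^2$ on a neighborhood of this set. Then $({\rm P}_\nu)$ is nondegenerate for large $\nu$. Its KKT points are in bijection with those of $({\rm P}_0)$, have the same indices, and converge to them.
\end{lem}
\begin{proof}
The Slater point bounds the multipliers uniformly for large $\nu$. Hence KKT pairs of $({\rm P}_\nu)$ accumulate only at KKT pairs of $({\rm P}_0)$. Near each of these, strict complementarity fixes the active set. The KKT conditions then form a square system that converges in $C^1$ to a system with nonsingular Jacobian. The implicit function theorem gives exactly one nearby solution, and the inertia of the restricted Hessian persists.
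\end{proof}

To obtain exact values, we carry a parameter $\theta$ through all constructions. It ranges over a closed Euclidean ball $\mathbb B$, possibly a single point. A \emph{family} is a collection of nondegenerate problems, indexed by $\theta\in\mathbb B$, whose KKT points lie in one compact set and whose functions depend continuously on $\theta$ in $C^2$ on compact sets. When the functions are given by coefficients, these are required to be continuous in $\theta$. By Lemma \ref{lem:stab}, the KKT points of a family form finitely many continuous branches over $\mathbb B$, each of constant index.

A family is \emph{simulated} by a class of problems if, for every tolerance, the class contains a family whose branches are in bijection with the given ones, have the same indices, and have the same values up to that tolerance on all of $\mathbb B$. Simulations can be composed. Since $\mathbb B$ is compact, Lemma \ref{lem:stab} yields a simulation whenever its hypotheses hold uniformly in $\theta$.

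Below, $M$ denotes positive constants that may change from line to line. They are independent of $\theta$ and of the parameter that is being sent to its limit.

\section{On functions that are quadratic on spheres}\label{sec3}
We begin by reducing a class of quartic functions to (CDT).

\begin{lem}\label{lem:quartic}
Consider the functions of $(x_1,x_2)\in\R^{n_1}\times\R^{n_2}$ of the form
\begin{equation}\label{Phi}
\Phi(x_1,x_2)=\|x_1\|^2\|x_2\|^2+x_1^TA_1x_1+x_2^TA_2x_2+x_1^TCx_2+l(x_1,x_2),
\end{equation}
where $A_1,A_2\succ0$ and $l$ is affine. Every family of such functions is simulated by (CDT) in dimension $n_1+n_2+2$.
\end{lem}
\begin{proof}
Choose $\mu>0$ with $A_1,A_2\succeq\mu I$ for all $\theta$. For $x=(x_1,x_2,r_1,r_2)$ and $0\le\varepsilon\le1/4$, define
\begin{align*}
f(x)&=r_1r_2+\sum_{i=1}^2\left(\mu r_i+x_i^T(A_i-\mu I)x_i\right)+x_1^TCx_2+l(x_1,x_2),\\
g_i(x)&=\|x_i\|^2-r_i+\varepsilon\|x\|^2,\qquad i=1,2.
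\end{align*}
The point $(0,0,1,1)$ is a Slater point. For $\varepsilon>0$ this is an instance of (CDT).

If $\varepsilon=0$, stationarity in $r_1,r_2$ gives the multipliers $r_2+\mu>0$ and $r_1+\mu>0$. So both constraints are active at every KKT point, and their gradients are independent. On the manifold $r_i=\|x_i\|^2$ we have $f=\Phi$. Thus the KKT points correspond to the critical points of $\Phi$. They are nondegenerate and have the same values and indices.

By Lemma \ref{lem:stab}, it remains to bound the KKT points uniformly in $\varepsilon$. The constraints are convex and $0$ is feasible, so every KKT point satisfies $x^T\nabla f(x)\le0$. Since $\|x_i\|^2\le r_i$, we obtain
\begin{align*}
0\ge x^T\nabla f(x)&\ge 2r_1r_2-2\|C\|\sqrt{r_1r_2}+\mu(r_1+r_2)-M\sqrt{r_1+r_2}\\
&\ge\mu(r_1+r_2)-M\sqrt{r_1+r_2}-\tfrac12\|C\|^2.
\end{align*}
This bounds $r_1+r_2$, and hence $x$.
\end{proof}

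From now on, $v=(v_0,\dots,v_{K-1})\in\R^K$ with $K\ge1$, and
\[
y=\|v\|^2,\qquad \hat v=\begin{pmatrix}1\\ v\end{pmatrix},\qquad D_\gamma={\rm diag}(\gamma,1,\dots,1)\in\R^{(K+1)\times(K+1)}.
\]
We study functions $\hat v^TR(y)\hat v$, where $R(y)$ is a symmetric matrix. For $\gamma>0$, the matrix $D_\gamma$ is positive definite and
\begin{equation}\label{gauge}
\frac{\hat v^TD_\gamma\hat v}{y+\gamma}=1.
\end{equation}
So if $R$ has a simple pole at $-\gamma$, its residue can be made positive definite at the cost of an additive constant. This is why the construction below imposes no sign condition on the residues.

Fix $m\ge1$ and numbers $0<\gamma_1<\cdots<\gamma_m$ and $0<\beta_1<\cdots<\beta_{m-1}$. Define
\begin{equation}\label{ubar}
\bar u_j(v)=\frac{D_{\gamma_j}^{1/2}\hat v}{y+\gamma_j},\qquad \bar u=(\bar u_1,\dots,\bar u_m),\qquad s(y)=\sum_{j=1}^m\frac1{y+\gamma_j}.
\end{equation}
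By \eqref{gauge}, $\|\bar u(v)\|^2=s(y)$. The rational function $s$ has negative derivative away from its poles. Hence $s+\beta_i$ has exactly $m$ zeros, all simple: one between any two consecutive poles, and one to the left of $-\gamma_m$. Put
\[
\Gamma_i=\{\gamma: s(-\gamma)+\beta_i=0\},\qquad \Gamma=\{\gamma_1,\dots,\gamma_m\}\cup\Gamma_1\cup\cdots\cup\Gamma_{m-1}.
\]
This union is disjoint, so $\Gamma$ consists of $m^2$ positive numbers. The next lemma produces arbitrary residues at all $m^2$ poles from only $m-1$ fractions.

\begin{lem}\label{lem:res}
Let $R_\infty$ and $R_\gamma$, $\gamma\in\Gamma$, be symmetric matrices that depend continuously on $\theta$, and let
\begin{equation}\label{phi}
\varphi(v)=\hat v^T\Big(R_\infty+\sum_{\gamma\in\Gamma}\frac{R_\gamma}{y+\gamma}\Big)\hat v.
\end{equation}
There are a constant $c_0$ and matrices $L_0,\dots,L_{m-1}\in\R^{(K+1)\times m(K+1)}$, continuous in $\theta$, such that
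\begin{equation}\label{G}
G(v,u)=\hat v^TR_\infty\hat v+\hat v^TL_0u+c_0-\sum_{i=1}^{m-1}\frac{\|L_iu\|^2}{\|u\|^2+\beta_i}
\end{equation}
satisfies $G(v,\bar u(v))=\varphi(v)$ for all $v$.
\end{lem}
\begin{proof}
Choose $\kappa$ with $R_\gamma+\kappa D_\gamma\succ0$ for all $\gamma\in\Gamma$ and all $\theta$. Fix $1\le i\le m-1$. The Cauchy matrix with entries $1/(\gamma_j-\gamma)$, where $\gamma\in\Gamma_i$ and $1\le j\le m$, is nonsingular. So there are unique square matrices $B_{ij}$ such that $P_i(y)=\sum_jB_{ij}/(y+\gamma_j)$ satisfies
\[
P_i(-\gamma)=|s'(-\gamma)|^{1/2}(R_\gamma+\kappa D_\gamma)^{1/2},\qquad\gamma\in\Gamma_i.
\]
Set $L_iu=\sum_jB_{ij}D_{\gamma_j}^{-1/2}u_j$. Then $L_i\bar u(v)=P_i(y)\hat v$.

The rational matrix function $-P_i^TP_i/(s+\beta_i)$ vanishes at infinity. It has at most a simple pole at each $-\gamma_j$. Its other poles are the points $-\gamma$ with $\gamma\in\Gamma_i$. They are simple, with residues $R_\gamma+\kappa D_\gamma$, because $s'(-\gamma)<0$. Partial fractions and \eqref{gauge} now give
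\[
-\sum_{i=1}^{m-1}\frac{\|L_i\bar u\|^2}{\|\bar u\|^2+\beta_i}
=\sum_{i=1}^{m-1}\sum_{\gamma\in\Gamma_i}\frac{\hat v^TR_\gamma\hat v}{y+\gamma}+\kappa m(m-1)+\sum_{j=1}^m\frac{\hat v^TS_j\hat v}{y+\gamma_j}
\]
for some symmetric matrices $S_j$. Take $c_0=-\kappa m(m-1)$ and $L_0u=\sum_j(R_{\gamma_j}-S_j)D_{\gamma_j}^{-1/2}u_j$. Every step is continuous in $\theta$.
\end{proof}

Let $\mathcal F_{K,d}$ be the class of functions $\psi(v)=\hat v^TR(y)\hat v$ on $\R^K$ such that $R$ is a symmetric matrix polynomial of degree at most $d$, and the lower right $K\times K$ block $Q$ of its coefficient of $y^d$ is positive definite. Thus
\begin{equation}\label{lead}
\psi(v)=y^d\,v^TQv+(\text{terms of degree at most }2d+1\text{ in }v).
\end{equation}
The two lemmas lead to our main tool.

\begin{thm}\label{thm:sim}
If $d\le m^2$, then every family in $\mathcal F_{K,d}$ is simulated by (CDT) in dimension $2m(K+1)+1$.
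\end{thm}
\begin{proof}
\emph{Step 1: from polynomials to the form \eqref{phi}.} Choose a subset $\Gamma'\subseteq\Gamma$ with $d$ elements. For $T>0$ put
\[
\varphi_T(v)=\frac{\psi(v)}{\Pi_T(y)},\qquad\Pi_T(y)=\prod_{\gamma\in\Gamma'}\Big(1+\frac y{T\gamma}\Big).
\]
As $T\to\infty$, $\varphi_T\to\psi$ in $C^2$ on compact sets. By \eqref{lead}, both $\psi$ and $v^T\nabla\psi-2d\psi$ are positive outside a fixed ball. There we have
\[
\Pi_T\cdot v^T\nabla\varphi_T=v^T\nabla\psi-2\psi\sum_{\gamma\in\Gamma'}\frac y{y+T\gamma}\ge v^T\nabla\psi-2d\psi>0.
\]
So the critical points of $\varphi_T$ are uniformly bounded. By Lemma \ref{lem:stab}, the functions $\varphi_T$ simulate $\psi$.

Fix a large $T$. Replacing $\gamma_j$ by $T\gamma_j$ and $\beta_i$ by $\beta_i/T$ replaces $\Gamma$ by $T\Gamma$. After this replacement, $\varphi=\varphi_T$ has the form \eqref{phi}. The lower right block $Q_\infty$ of $R_\infty$ is a positive multiple of $Q$.

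\emph{Step 2: from the form \eqref{phi} to the form \eqref{Phi}.} Take $G$ from Lemma \ref{lem:res}, and introduce variables $w_1,\dots,w_{m-1}\in\R^{K+1}$. For $0<\delta\le1$ define
\[
\Phi_\delta=\sum_{j=1}^m(y+\gamma_j)\|u_j-\bar u_j(v)\|^2+\sum_{i=1}^{m-1}(\|u\|^2+\beta_i)\Big\|w_i-\frac{\delta L_iu}{\|u\|^2+\beta_i}\Big\|^2+\delta^2G(v,u).
\]
When the squares are expanded, all denominators cancel by \eqref{gauge} and \eqref{G}:
\begin{align*}
\Phi_\delta={}&(\|v\|^2+\|w\|^2)\|u\|^2+\sum_j\big(\gamma_j\|u_j\|^2-2u_j^TD_{\gamma_j}^{1/2}\hat v+1\big)\\
&+\sum_i\big(\beta_i\|w_i\|^2-2\delta w_i^TL_iu\big)+\delta^2\big(\hat v^TR_\infty\hat v+\hat v^TL_0u+c_0\big).
\end{align*}
This has the form \eqref{Phi} with $x_1=(v,w)$, $x_2=u$ and
\[
A_1={\rm diag}(\delta^2Q_\infty,\beta_1I,\dots,\beta_{m-1}I),\qquad A_2={\rm diag}(\gamma_1I,\dots,\gamma_mI).
\]
Here $n_1+n_2+2=2m(K+1)+1$. The objective function of (CDT) may be multiplied by any positive constant. By Lemma \ref{lem:quartic}, it therefore suffices to show that the functions $\delta^{-2}\Phi_\delta$ simulate $\varphi$.

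\emph{Step 3: the limit $\delta\to0$.} Use the global coordinates $(v,\xi,\zeta)$ given by
\[
u=\bar u(v)+\delta\xi,\qquad w_i=\frac{\delta L_iu}{\|u\|^2+\beta_i}+\delta\zeta_i.
\]
In these coordinates $\delta^{-2}\Phi_\delta$ becomes
\[
\Psi_\delta=\sum_j(y+\gamma_j)\|\xi_j\|^2+\sum_i\big(\|\bar u(v)+\delta\xi\|^2+\beta_i\big)\|\zeta_i\|^2+G(v,\bar u(v)+\delta\xi).
\]
This converges to $\Psi_0$ in $C^2$ on compact sets. Since $G(v,\bar u(v))=\varphi(v)$, the critical points of $\Psi_0$ are the points $(v,0,0)$ with $\nabla\varphi(v)=0$. They are nondegenerate, with the same values and indices as for $\varphi$.

It remains to bound the critical points of $\Psi_\delta$. The fractions in \eqref{G} have bounded gradients on the whole space. Together with \eqref{ubar}, this gives
\begin{equation}\label{est}
\|\nabla_uG(v,u)\|\le M(1+\|v\|),\qquad\|\bar u(v)\|+\|\bar u'(v)v\|\le\frac M{1+\|v\|},
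\end{equation}
where $\bar u'$ is the Jacobian of $\bar u$. At a critical point, $\zeta=0$ and $2(y+\gamma_j)\xi_j=-\delta\nabla_{u_j}G$. By \eqref{est}, both $\|\xi\|$ and $\|u\|$ are then at most $M/(1+\|v\|)$. Consequently,
\[
0=v^T\nabla_v\Psi_\delta=2y\|\xi\|^2+v^T\nabla_vG+(\nabla_uG)^T\bar u'(v)v\ge2v^TQ_\infty v-M(1+\|v\|).
\]
So $v$ is bounded uniformly in $\delta$ and $\theta$, and Lemma \ref{lem:stab} applies.
\end{proof}

\section{On the KKT values of (CDT)}\label{sec4}
We start with the restriction that comes from topology.

\begin{lem}\label{lem:nec}
If (P) is nondegenerate and has a compact feasible set, then its spectrum is admissible.
\end{lem}
\begin{proof}
KKT points of least value are global minimizers, so (A1) holds.

For (A2), add to $f$ small multiples of smooth functions that equal $1$ near one KKT point and vanish near the others. By Lemma \ref{lem:stab}, the KKT points and indices do not change. In this way we make the values distinct, keep all strict inequalities between them, and arrange each group of formerly tied points in order of nonincreasing index.

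Now apply Lemma \ref{lem:morse} at each KKT value in turn. After the first one, all reduced Betti numbers of the sublevel set vanish. Each later point, of index $k$, either raises the $k$th reduced Betti number by one or lowers the $(k-1)$st by one. At the end they all vanish again, since the feasible set is convex. So in each degree the decreases can be matched bijectively with earlier increases. This couples points of index $k$ with later points of index $k+1$. By our ordering of ties, the two points of a couple were not tied originally.
\end{proof}

For the converse, we deform a quadratic form so that one branch of its critical points on the spheres oscillates, while all other branches keep their values.

\begin{lem}\label{lem:model}
Let $S$ be admissible with least value $0$ and indices at most $K$, where $K\ge1$. There is a smooth symmetric matrix function $R$ on $[0,\infty)$ such that $\psi(v)=\hat v^TR(y)\hat v$ is nondegenerate on $\R^K$ with spectrum $S$. Moreover, the critical points of $\psi$ have distinct norms, and $\psi$ equals a positive definite quadratic form outside a ball.
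\end{lem}
\begin{proof}
Choose $0<\alpha<\beta$ such that all positive values in $S$ lie in $(\alpha,\beta)$, and choose $\Lambda>\beta/\alpha$. For $0\le j\le K-1$ put
\[
t_j(y)=\Lambda^jy,\qquad J_j=[\alpha\Lambda^{-j},\beta\Lambda^{-j}].
\]
The intervals $J_j$ are disjoint. When $y$ lies in none of them, let $\psi(v)=\sum_j\Lambda^jv_j^2$. The only critical point in this region is the origin, which contributes $(0,0)$ to the spectrum.

Fix $k$. Let $\{(b_i,k),(b_i',k+1)\}$, $1\le i\le r$, be the couples of $S$ with lower index $k$, numbered so that $b_1\le\cdots\le b_r$. Then
\begin{equation}\label{zigzag}
b_1'>b_1<b_2'>b_2<\cdots<b_r'>b_r,
\end{equation}
and $\alpha<b_1'$, $b_r<\beta$. Hence there is a smooth function $h$ on $J_k$, equal to $t_k$ near both endpoints, whose critical points are nondegenerate and have successively the values in \eqref{zigzag}. If $r=0$, take $h=t_k$.

We have $h\le\beta$. If $k\ge1$, then (A1) also gives $h\ge\alpha$. On $J_k$ we have $t_j>\beta$ for $j>k$ and $t_j<\alpha$ for $j<k$. So for $j\ne k$, both $t_j-t_k$ and $t_j-h$ have the sign of $j-k$. Define smooth functions on $J_k$ by
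\[
\tau=\frac{h+t_k}2,\qquad\sigma=\frac{h-t_k}2,\qquad\mu_j=\frac{{\rm sgn}(j-k)}4\Big(\sqrt{|t_j-t_k|}+\sqrt{|t_j-h|}\Big)^2\quad(j\ne k).
\]
The $\mu_j$ are distinct. Since $2\sigma=(t_j-t_k)-(t_j-h)$, direct computation gives
\begin{equation}\label{jouk}
2|\mu_j|>|\sigma|,\qquad\tau+\mu_j+\frac{\sigma^2}{4\mu_j}=t_j.
\end{equation}
For $y\in J_k$, write $\omega=v/\sqrt y$ and set
\[
\psi(v)=\tau\|\omega\|^2+\sigma\omega_k+\sum_{j\ne k}\mu_j\omega_j^2.
\]
Near the endpoints of $J_k$ we have $\sigma=0$, $\tau=t_k$ and $\mu_j=t_j-t_k$, so this expression is $\sum_j\Lambda^jv_j^2$. Thus $\psi$ has the required form with a smooth $R$.

For fixed $y\in J_k$, a unit vector $\omega$ is critical on the sphere if and only if, for some $\lambda$,
\[
\sigma=2\lambda\omega_k,\qquad(\mu_j-\lambda)\omega_j=0\quad(j\ne k).
\]
Let $e_k$ be the $k$th coordinate vector. By \eqref{jouk}, the solutions are:
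\begin{itemize}
\item $\omega=e_k$, with value $h$;
\item $\omega=-e_k$, with value $t_k$;
\item for each $j\ne k$, the two points with $\omega_k=\sigma/(2\mu_j)$ and $\omega_j=\pm\sqrt{1-\omega_k^2}$, with value $t_j$.
\end{itemize}
Each solution is smooth in $y$. Along it, $\partial\psi/\partial y$ equals the derivative of its value. Since all $t_j'$ are positive, the critical points of $\psi$ with $y\in J_k$ are exactly those with $\omega=e_k$ and $h'(y)=0$.

At such a point, the Hessian in the coordinates $y$ and $(\omega_j)_{j\ne k}$ is diagonal, with entries $h''(y)$ and $2\mu_j-\sigma$. By \eqref{jouk}, $2\mu_j-\sigma$ has the sign of $j-k$. So the local minima of $h$ contribute $(b_i,k)$ and its local maxima contribute $(b_i',k+1)$.
\end{proof}

We can now classify the spectra of (CDT).

\begin{thm}\label{thm:main}
For a finite multiset $S$ in $\R\times\{0,1,2,\dots\}$, the following are equivalent:
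\begin{itemize}
\item[(a)] $S$ is the spectrum of a nondegenerate instance of (CDT);
\item[(b)] $S$ is the spectrum of a nondegenerate problem (P) with compact feasible set;
\item[(c)] $S$ is admissible.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{lem:nec}. Assume (c). After a translation of the values, we may take $\psi$ from Lemma \ref{lem:model}. Let its critical points have squared norms $y_1,\dots,y_N$ and values $c=(c_1,\dots,c_N)$.

Choose smooth, compactly supported functions $\chi_i$ on $[0,\infty)$ such that $\chi_i=1$ near $y_i$ and $\chi_i=0$ near $y_j$ for $j\ne i$. Put
\[
\psi_\theta(v)=\psi(v)+\sum_{i=1}^N\theta_i\chi_i(y),\qquad\theta\in\mathbb B=\{\theta\in\R^N:\|\theta\|\le\rho\}.
\]
For small $\rho>0$, this is a family with the same critical points and indices as $\psi$, and with value vector $c+\theta$.

We claim that this family is simulated by $\bigcup_d\mathcal F_{K,d}$. Choose $\bar y$ such that all $\psi_\theta$ equal the quadratic form of Lemma \ref{lem:model} for $y\ge\bar y$. Replace $R$ and the $\chi_i$ by polynomials that approximate them in $C^2[0,3\bar y]$, and call the result $p_\theta$. For a close enough approximation, $v^T\nabla p_\theta>0$ when $\bar y\le y\le3\bar y$. Now consider
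\[
p_\theta(v)+\Big(\frac y{2\bar y}\Big)^{d+1}.
\]
For large $d$ this belongs to $\mathcal F_{K,d}$, since $y^{d+1}=y^dv^Tv$. The radial derivative of the added term is positive for $v\neq0$, and for large $d$ it dominates that of $p_\theta$ on $\{y\ge3\bar y\}$. So there are no critical points with $y\ge\bar y$. On $\{y\le3\bar y/2\}$, the added term tends to zero in $C^2$ as $d\to\infty$. Lemma \ref{lem:stab} proves the claim.

By Theorem \ref{thm:sim}, there is therefore a family of instances of (CDT) with exactly $N$ KKT points and the prescribed indices, whose continuous value vector $V(\theta)$ satisfies
\[
\|V(\theta)-c-\theta\|\le\rho,\qquad\theta\in\mathbb B.
\]
The map $\theta\mapsto c+\theta-V(\theta)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $V(\theta)=c$. The corresponding instance has spectrum $S$.
\end{proof}

For $r\ge0$, the sequence
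\begin{equation}\label{seq}
(0,\underbrace{1,2,\ 1,2,\ \dots,\ 1,2}_{r\text{ couples}},0,1)
\end{equation}
is admissible. Taking $r\ge1$ disproves \cite[Conjecture 5.1]{WSX} for (CDT).

\begin{cor}\label{cor:conj}
For every odd $N\ge3$, there is a nondegenerate instance of (CDT) with $N$ KKT points and exactly one local nonglobal minimizer, whose value is the second largest of $N$ distinct KKT values.
\end{cor}

By Lemma \ref{lem:stab}, this behavior persists under all small changes of the data.

\begin{rem}
The part of the conjecture on a quartic constraint fails as well. If we omit the passage through Lemma \ref{lem:quartic}, the same proof realizes any admissible $S$ as the spectrum of a quartic polynomial $\Phi$. The problem
\[
\min_{z,r}\ r-\|z\|^2\quad{\rm s.t.}\quad\Phi(z)+\|z\|^2-r\le0
\]
has a nonconvex quadratic objective function and one quartic constraint. Its multiplier is always $1$, and its objective function equals $\Phi$ on the boundary. So its KKT values and indices are those in $S$.
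\end{rem}

\section{On the dimension needed for a given order}\label{sec5}
The proof of Theorem \ref{thm:main} does not control the degree $d$. When only the order of the values matters, a degree linear in $N$ is enough. We build a polynomial with highly degenerate critical points at one common level and then split them.

\begin{lem}\label{lem:poly}
Every admissible sequence of length $N\ge3$ with largest entry $K$ is the index sequence of a nondegenerate function in $\mathcal F_{K,2N}$.
\end{lem}
\begin{proof}
Give the $i$th entry the value $i$, and fix a coupling as in (A2). For $0\le k\le K-1$, let $r_k$ be the number of couples with lower index $k$. Put
\[
\mathcal K=\{k:r_k\ge1\},\qquad n_k=2r_k+1,\qquad y_k=K-k.
\]
Then $\sum_{k\in\mathcal K}(n_k-1)=N-1$ and $\sum_{k\in\mathcal K}n_k<2N$. The polynomial
\[
Y(y)=\int_0^y(1+t)^{N+1}\prod_{k\in\mathcal K}(t-y_k)^{n_k-1}\,dt
\]
has degree $2N+1$ and is strictly increasing on $[0,\infty)$. For $k\in\mathcal K$ there is $c_k>0$ such that
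\[
Y(y)=Y(y_k)+c_k(y-y_k)^{n_k}+O(|y-y_k|^{n_k+1}).
\]
Let $a_k=1/Y(y_k)$, so that $0<a_0<\cdots<a_{K-1}$. Write $A(v)=\sum_ja_jv_j^2$ and $\omega=v/\sqrt y$, and define
\[
\psi_0(v)=\frac{Y(y)}y\,A(v)=Y(y)A(\omega).
\]
Then $\psi_0\in\mathcal F_{K,2N}$. The origin is a nondegenerate minimizer with value $0$. Every other critical point has $y=y_k$ for some $k\in\mathcal K$.

\emph{The perturbation.} For $k\in\mathcal K$, arrange the values of the couples with lower index $k$ as in \eqref{zigzag}. Lemma \ref{lem:davis} gives a polynomial $p_k$ of degree $n_k$ with these critical values. After scaling its variable, we may write
\[
p_k(z)=c_ka_kz^{n_k}+q_k(z),\qquad\deg q_k<n_k.
\]
For small $\eta>0$ put
\[
\rho_k=\eta^{1/n_k},\qquad z_k=\frac{y-y_k}{\rho_k},\qquad\chi_k(v)=\frac12\Big(\frac{v_k^2}{y_k}+\frac{v_k}{\sqrt{y_k}}\Big).
\]
Define $\psi_\eta=\psi_0+\sum_{k\in\mathcal K}E_k$, where
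\[
E_k(v)=\eta\big[q_k(z_k)\chi_k(v)+z_k(1-\chi_k(v))\big]\prod_{j\in\mathcal K\setminus\{k\}}\Big(\frac{y-y_j}{y_k-y_j}\Big)^{n_j}.
\]
Each $E_k$ has the form $\hat v^TR(y)\hat v$ with $\deg R<2N$. Its coefficients tend to zero with $\eta$, because $n_k\ge3$ and
\begin{equation}\label{scale}
\eta z_k^i=\rho_k^{n_k-i}(y-y_k)^i,\qquad0\le i<n_k.
\end{equation}
Thus $\psi_\eta\in\mathcal F_{K,2N}$. By \eqref{lead}, its critical points are uniformly bounded, so they accumulate only at critical points of $\psi_0$. Exactly one of them is near the origin. It is nondegenerate, of index $0$, and has value $o(1)$. Each of the others satisfies $|y-y_k|\le1/2$ for some $k\in\mathcal K$.

\emph{Localization.} Fix $k\in\mathcal K$, put $t=y-y_k$, and use the coordinates $(y,\omega)$. For $\rho_k\le|t|\le1/2$ we have
\[
\partial_y\psi_0\ge\frac{|t|^{n_k-1}}M,\qquad|\partial_yE_k|\le M\rho_k|t|^{n_k-2},\qquad|\partial_yE_j|\le o(1)\,|t|^{n_k-1}\quad(j\ne k).
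\]
The second bound follows from \eqref{scale}. The third holds because $E_j$ is $t^{n_k}$ times a polynomial whose coefficients tend to zero. Hence, for small $\eta$, every critical point with $|t|\le1/2$ has $|z_k|\le M$.

In the coordinates $(z,\omega)$, where $z=z_k$, write
\[
\psi_\eta=Y(y_k)A(\omega)+\eta H_\eta(z,\omega).
\]
As $\eta\to0$, the function $H_\eta$ converges in $C^2$ on compact sets to
\[
H(z,\omega)=c_kz^{n_k}A(\omega)+q_k(z)\frac{\omega_k^2+\omega_k}2+z\Big(1-\frac{\omega_k^2+\omega_k}2\Big).
\]
The critical points of $A$ on the unit sphere are the points $\pm e_j$, and they are nondegenerate. So at a critical point of $\psi_\eta$, the vector $\omega$ is within $O(\eta)$ of one of them.

\emph{The limit.} Near $\pm e_j$, use the coordinates $z$ and $\zeta_i=\omega_i/\sqrt\eta$, $i\ne j$. The critical points stay bounded in these coordinates, and
\[
\frac{\psi_\eta-Y(y_k)a_j}\eta\ \longrightarrow\ Y(y_k)\sum_{i\ne j}(a_i-a_j)\zeta_i^2+H(z,\pm e_j)
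\]
in $C^2$ on compact sets. We have $H(z,e_k)=p_k(z)$. At each of the other points $\pm e_j$, including $-e_k$, we have $H=c_ka_jz^{n_k}+z$. This has no critical point, since $n_k$ is odd.

By Lemma \ref{lem:stab}, the critical points of $\psi_\eta$ with $|t|\le1/2$ are nondegenerate and correspond to those of $p_k$. Local minimizers of $p_k$ give index $k$, and local maximizers give index $k+1$. Since $Y(y_k)a_k=1$, a critical value $b$ of $p_k$ gives the critical value $1+\eta(b+o(1))$. This formula is the same for all $k$. Hence $\psi_\eta$ has the prescribed index sequence for small $\eta$.
\end{proof}

Combining this lemma with Section \ref{sec3} gives our second main result.

\begin{thm}\label{thm:dim}
Consider an admissible sequence of length $N\ge3$ with largest entry $K$. Let $n^*$ be the least dimension in which it is the index sequence of a nondegenerate instance of (CDT). Then
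\[
\max\Big\{K,\ \frac{\sqrt{2N-1}-1}2\Big\}\le n^*\le2(K+1)\big\lceil\sqrt{2N}\,\big\rceil+1.
\]
The sequence also occurs in every dimension larger than $n^*$.
\end{thm}
\begin{proof}
An index cannot exceed the dimension, and Lemma \ref{lem:count} gives $2N-1\le(2n^*+1)^2$. For the upper bound, apply Theorem \ref{thm:sim} with $m=\lceil\sqrt{2N}\,\rceil$ to the function of Lemma \ref{lem:poly}. A small enough tolerance preserves the order of the values. Finally, adding $x_{n+1}^2$ to each of $f,g_1,g_2$ raises the dimension by one and leaves the spectrum unchanged.
\end{proof}

This measures how far the conjecture is from being true in a given dimension.

\begin{cor}\label{cor:rank}
For every $n\ge25$, there is a nondegenerate instance of (CDT) in $\R^n$ whose only local nonglobal minimum is the second largest KKT value and exceeds at least
\[
\frac12\Big\lfloor\frac{n-1}6\Big\rfloor^2-4
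\]
distinct KKT values. Over nondegenerate instances in $\R^n$, the largest possible rank of the smallest local nonglobal minimum among the KKT values is therefore $\Theta(n^2)$.
\end{cor}
\begin{proof}
Put $m=\lfloor(n-1)/6\rfloor\ge4$, and let $N$ be the largest odd integer not exceeding $m^2/2$. The sequence \eqref{seq} of length $N$ has $K=2$. By Theorem \ref{thm:dim} it occurs in dimension $n\ge6m+1$. Its second zero is preceded by $N-2\ge m^2/2-4$ entries. Lemma \ref{lem:count} gives the upper bound on the rank.
\end{proof}

\section{Conclusion and discussions}\label{sec6}
We have shown that the KKT values and indices of nondegenerate (CDT) can be those of any nondegenerate smooth problem on a compact convex feasible set. So the ordering property of (TRS) found in \cite{WSX} has no counterpart for two ellipsoids. A rule that is special to nondegenerate (CDT) must involve more than values and indices, for example the multipliers, as in \cite{CY00}, or the dimension.

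The conjecture itself already fails in three variables. Consider
\begin{align*}
\min\quad&-x_1^2-x_2^2+x_1-2x_3^2+2x_3\\
{\rm s.t.}\quad&x_1^2+x_2^2+\varepsilon x_3^2\le1,\qquad\varepsilon(x_1^2+x_2^2)+x_3^2\le1.
\end{align*}
For $\varepsilon=0$, it splits into two nondegenerate trust-region subproblems, with spectra
\[
\{(-2,0),(0,1),(\tfrac14,2)\}\quad\text{and}\quad\{(-4,0),(0,0),(\tfrac12,1)\}.
\]
Values and indices add. By Lemma \ref{lem:stab}, the index sequence for small $\varepsilon>0$ is $(0,1,2,0,1,1,2,2,3)$, so the local nonglobal minimum ranks fourth. Such an example leaves room for a weaker version of the conjecture, such as a bound on the rank that is independent of $n$. Theorem \ref{thm:main} excludes this.

Our results have three limitations. Degenerate instances are not classified. The ellipsoids in Lemma \ref{lem:quartic} are very elongated, and we have not estimated their condition numbers. Also, we have no bound on the dimension when the values are prescribed exactly. For orderings, Theorem \ref{thm:dim} is sharp up to a factor of order $K$, which leaves the following problem.

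\begin{ques}
Is every admissible sequence of length $N$ with largest entry $K$ the index sequence of an instance of (CDT) in dimension $O(K+\sqrt N)$?
\end{ques}

\begin{thebibliography}{99}

\bibitem{C85}
{\sc M. R. Celis, J. E. Dennis, R. A. Tapia}, {\em A trust region strategy for nonlinear equality constrained optimization}, in Numerical Optimization 1984, SIAM, Philadelphia, 1985, pp. 71--82.

\bibitem{B16}
{\sc D. Bienstock}, {\em A note on polynomial solvability of the CDT problem}, SIAM J. Optim., 26(1) (2016), pp. 488--498.

\bibitem{M94}
{\sc J. M. Mart\'{\i}nez}, {\em Local minimizers of quadratic functions on Euclidean balls and spheres}, SIAM J. Optim., 4(1) (1994), pp. 159--176.

\bibitem{WSX}
{\sc J. Wang, M. Song, Y. Xia}, {\em Trust-region and $p$-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points}, arXiv:2108.07963 (2021). Published as {\em On local nonglobal minimum of trust-region subproblem and extension}, J. Optim. Theory Appl., 195(2) (2022), pp. 707--722. The conjecture is cited from the arXiv version.

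\bibitem{Y90}
{\sc Y. Yuan}, {\em On a subproblem of trust region algorithms for constrained optimization}, Math. Program., 47 (1990), pp. 53--63.

\bibitem{PY97}
{\sc J. M. Peng, Y. Yuan}, {\em Optimality conditions for the minimization of a quadratic with two quadratic constraints}, SIAM J. Optim., 7(3) (1997), pp. 579--594.

\bibitem{CY00}
{\sc X. Chen, Y. Yuan}, {\em On local solutions of the Celis-Dennis-Tapia subproblem}, SIAM J. Optim., 10(2) (2000), pp. 359--383.

\bibitem{BO15}
{\sc I. M. Bomze, M. L. Overton}, {\em Narrowing the difficulty gap for the Celis-Dennis-Tapia problem}, Math. Program., 151(2) (2015), pp. 459--476.

\bibitem{SLX21}
{\sc M. Song, H. Liu, Y. Xia}, {\em On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints}, arXiv:2107.05816 (2021).

\bibitem{SLX23}
{\sc M. Song, H. Liu, Y. Xia}, {\em Local optimality conditions for a family of hidden convex optimization}, INFORMS J. Optim. (2023), doi:10.1287/ijoo.2023.0089.

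\bibitem{DIK}
{\sc A. Degtyarev, I. Itenberg, V. Kharlamov}, {\em On the number of components of a complete intersection of real quadrics}, arXiv:0806.4077 (2008).

\bibitem{B94}
{\sc S. A. Barannikov}, {\em The framed Morse complex and its invariants}, Adv. Soviet Math., 21 (1994), pp. 93--115.

\bibitem{GJR86}
{\sc J. Guddat, H. Th. Jongen, J. R\"uckmann}, {\em On stability and stationary points in nonlinear optimization}, J. Austral. Math. Soc. Ser. B, 28(1) (1986), pp. 36--56.

\bibitem{D57}
{\sc C. Davis}, {\em Extrema of a polynomial}, Amer. Math. Monthly, 64 (1957), pp. 679--680.

\bibitem{NR09}
{\sc J. Nie, K. Ranestad}, {\em Algebraic degree of polynomial optimization}, SIAM J. Optim., 20(1) (2009), pp. 485--502.

\end{thebibliography}
\end{document}
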